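# ON THE FINITE TERMINATION OF THE PARAMETRICAL PROCEDURE FOR BILINEAR FRACTIONAL MAX-MIN PROBLEMS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** In this paper we ask when the parametrical procedure studied by Ţigan [15] stops after finitely many iterations on a bilinear fractional max-min problem over two polytopes. Ref. [15] proves convergence and notes that the procedure need not be finite. For one linear ratio it is the method of Dinkelbach [6], which is finite on polytopes [11]. For several ratios it is the linearly convergent algorithm of Crouzeix, Ferland and Schaible [4], whose normalized variant converges faster under regularity assumptions (see Refs. [3], [5], [9]). We know of no earlier classification of the objectives for which the procedure is finite, and of no result on the complexity of recognizing a finite run.

Section 2 contains the notations and recalls the procedure.

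In Section 3 we classify the bilinear objectives $f/g$ for which the procedure is finite on all small polytopes near a generic point. There are exactly two families. One contains the problems of Belenkii [2], and the other contains the linear separable problems of [15]. For every other objective there are infinite, exactly linearly convergent runs near every point where $g>0$.

Section 4 concerns individual problems with rational data, ties being broken lexicographically. Finiteness is then decidable, and it is decidable in polynomial time for two ratios with constant denominators.

After an auxiliary construction in Section 5, we prove in Section 6 that for **three ratios with constant denominators the question is EXPTIME-complete**. It therefore has no polynomial algorithm, although such a max-min problem is a single linear program.

In Section 7 we show that for the normalized procedure **finiteness is undecidable**, even for one fixed problem in which only the starting point varies. Neither hardness result depends on how ties are broken.

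The closest results known to us concern other algorithms. Predicting the simplex method with Dantzig's rule is PSPACE-complete [8]. Predicting value iteration is EXPTIME-complete [1], by a proof which keeps a Turing tape in several numerical registers. The parametrical procedure, however, passes only one number from an iteration to the next, and reachability with one integer register and affine updates is only PSPACE-complete [12]. We overcome this by storing a queue in one rational number and writing into it by partial fractions.

**2. Preliminary Notations, Definitions and Properties.** Let $f,g:R^n\times R^m\to R$ be bilinear in the sense of [15], that is, affine in each argument. Let $X$, $Y$ be nonvoid polytopes with $0<\beta\le g\le\omega$ on $X\times Y$, and put $h=f/g$. The problem is:

*BFM.* Find
$$V=\max_{x\in X}H(x),\qquad\text{where } H(x)=\min_{y\in Y}h(x,y).$$

We write $X^*=\{x\in X: H(x)=V\}$ and
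$$q(t,x,y)=f(x,y)-tg(x,y),\qquad E(t,x)=\min_{y\in Y}q(t,x,y),\qquad F(t)=\max_{x\in X}E(t,x).$$
The last maximization is the auxiliary problem $PA(t)$. Both minima over $Y$ are attained at vertices. If $Y$ is a standard simplex, $f=\sum y_jf_j(x)$ and $g=\sum y_jg_j(x)$, we speak of the *ratios* $h_j=f_j/g_j$ and put $q_j=f_j-tg_j$. All vector norms are maximum norms.

**Algorithm 1** ([15])

*Step 1.* Take a point $x_0\in X$ and put $k:=0$.

*Step 2.* Compute $t_k=H(x_k)$.

*Step 3.* Find a solution $x_{k+1}$ of $PA(t_k)$.

*Step 4.* If the optimal value in Step 3 is zero, stop. Otherwise increase $k$ by one and return to Step 2.

A *run* is any sequence that can be obtained in this way. The following estimate is known (cf. [4], [15]).

LEMMA 2.1. *If $t\le V$ and $x$ solves $PA(t)$, then $\beta(V-t)\le F(t)\le\omega(H(x)-t)$.*

*Proof.* We have $q=g\cdot(h-t)$. Evaluation at a point of $X^*$ gives the first inequality. Evaluation at $x$ and a minimizer of $h(x,\cdot)$ gives the second.

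Thus $F(V)=0$, a run stops if and only if it meets $X^*$, and
$$0\le V-t_{k+1}\le(1-\beta/\omega)(V-t_k).\tag{2.1}$$

**3. Objectives for which the Procedure is Finite.** In this section $f$ and $g$ are fixed and the polytopes vary. We assume that $\Omega=\{(x,y):g(x,y)>0\}$ is nonvoid. Define the matrix $C(t)$ by $q(t,x,y)=(x,1)\,C(t)\,(y,1)^T$, and consider the conditions:

*A*1) Some nontrivial linear combination of $f$ and $g$ does not depend on $y$.

*A*2) $\operatorname{rank}C(t)\le2$ for every real $t$.

Condition *A*1) holds when $g$ depends only on $x$, as in [2]. Condition *A*2) holds for the *separable* objectives $f=M(x)+P(y)$, $g=N(x)+Q(y)$.

LEMMA 3.1. *Every run stops if each vertex $y$ of $Y$ has one of the following properties:*

*(a) $q(V,\cdot,y)>0$ on $X^*$;*

*(b) $q(V,\cdot,y)\le0$ on $X$, with equality exactly on $X^*$.*

*Proof.* Suppose that a run is infinite. Let $x'$ be a point of $X^*$ nearest to $x_{k+1}$, and let $\rho=\|x'-x_{k+1}\|>0$.

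For a vertex of type (b), Hoffman's error bound [10] gives $q(V,x_{k+1},y)\le-c\rho$, with $c>0$ independent of $k$. Hence
$$q(t_k,x',y)-q(t_k,x_{k+1},y)\ge\big(c-O(V-t_k)\big)\rho>0$$
for large $k$, so that $q(t_k,x',y)>F(t_k)$.

For a vertex of type (a), $q(t_k,x',y)\ge q(V,x',y)$ is bounded below by a positive constant, while $F(t_k)\to0$. Therefore $E(t_k,x')>F(t_k)$ for large $k$, which is impossible.

THEOREM 3.1. *(i) If A1) holds, or if the objective is separable, then every run stops, for all polytopes with $X\times Y\subset\Omega$.*

*(ii) If A2) holds, then each point of an open dense subset of $\Omega$ has a neighbourhood $W\subset\Omega$ such that every run stops whenever $X\times Y\subset W$.*

*(iii) If neither A1) nor A2) holds, then every nonvoid open set $W\subset\Omega$ contains a product of two nondegenerate segments $X\times Y$ with the following properties. The set $X^*$ is a single point, every run starting elsewhere is infinite, and along it $(V-t_{k+1})/(V-t_k)$ has a limit in $(0,1)$.*

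*Proof.* (i) Under *A*1), either $g$ depends only on $x$, or $f=cg+M(x)$. In the latter case $E(t,x)=M(x)+\min_y(c-t)g(x,y)$. In the separable case $E(t,x)=M(x)-tN(x)+\min_y(P(y)-tQ(y))$. In all three cases there is an interval $I=[V-\delta,V]$, $\delta>0$, on which
$$E(t,x)=E_0(x)-tE_1(x),$$
with $E_0,E_1$ continuous and piecewise affine.

Subdividing $X$ into polytopes on which both are affine, we see that on $I$ the function $F$ is a maximum of finitely many affine functions. Decreasing $\delta$, we may assume that it is affine on $I$. If $t_k$ is interior to $I$, the nonnegative affine function $F-E(\cdot,x_{k+1})$ vanishes at $t_k$, hence on all of $I$. So $E(V,x_{k+1})=0$ and $x_{k+1}\in X^*$. By (2.1), every run stops.

(ii) If $\nabla_xh\equiv0$, then $X^*=X$. If $\nabla_yh\equiv0$, all vertices are of type (b). Otherwise both gradients are nonzero on an open dense subset of $\Omega$, since $h$ is rational. At a point of this subset choose directions $d\in R^n$, $d'\in R^m$ along which $h$ has positive derivatives.

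Let $X\times Y$ lie in a small neighbourhood $W$ of that point, and take $(x^*,y^*)\in X\times Y$ with $h(x^*,y^*)=V$. With $t=V$, put
$$a(x)=q(V,x,y^*),\quad b(y)=q(V,x^*,y),\quad a_1(x)=\partial_{d'}q,\quad b_1(y)=\partial_dq,\quad \kappa=\partial_d\partial_{d'}q.$$
Multiply $C(V)$ by the rows $(x,1),(x^*,1),(d,0)$ and the columns $(y,1),(y^*,1),(d',0)$. By *A*2),
$$\det\begin{pmatrix}q(V,x,y)&a(x)&a_1(x)\\ b(y)&0&a_1(x^*)\\ b_1(y)&b_1(y^*)&\kappa\end{pmatrix}=0.$$
Thus $q(V,x,y)=a(x)v(y)+u(x)b(y)$, where
$$u(x)=\frac{a_1(x)}{a_1(x^*)}-\frac{\kappa\,a(x)}{a_1(x^*)b_1(y^*)},\qquad v(y)=\frac{b_1(y)}{b_1(y^*)}.$$
As $W$ shrinks, $a_1$ and $b_1$ tend to positive limits, $a$ tends to zero and $\kappa$ stays bounded, uniformly in the choice of the polytopes. So $u,v>0$ for small $W$.

Then $h-V$ has the sign of $\xi(x)+\zeta(y)$, where $\xi=a/u$ and $\zeta=b/v$. It follows that $\max_X\xi+\min_Y\zeta=0$ and that $X^*$ is the set of maximizers of $\xi$. The vertices minimizing $\zeta$ are of type (b), and the others are of type (a). Lemma 3.1 applies.

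(iii) We first show that $\nabla_yf$ and $\nabla_yg$ are linearly independent for some $x$, hence for an open dense set of $x$. Fix $t$ with $\operatorname{rank}C(t)\ge3$. Write $\nabla_yq=Az$ and $\nabla_yg=Bz$, where $z=(x,1)$ and $A,B$ are linear maps. Then $\operatorname{rank}A\ge2$.

If the assertion fails, homogeneity and continuity give $Bz=\lambda(z)Az$ for all $z\in R^{n+1}\setminus\ker A$. When $Az$ and $Az'$ are independent, consideration of $z+z'$ gives $\lambda(z)=\lambda(z')$. Any two vectors outside $\ker A$ can be compared in this way with a third, so $\lambda$ is constant. Then $g-\lambda(f-tg)$ does not depend on $y$, and *A*1) holds, a contradiction.

Where these gradients are independent we have $\nabla_yh\ne0$. Also, $\operatorname{rank}C(t)\ge3$ for all but finitely many $t$. We can therefore choose $(x^*,y_0)\in W$ such that the gradients are independent at $x^*$ and $\operatorname{rank}C(\tau)\ge3$ for $\tau=h(x^*,y_0)$. The set $Z=\{y:q(\tau,x^*,y)=0\}$ is an affine hyperplane through $y_0$, on which $g(x^*,\cdot)$ is not constant.

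The vectors $(y,1)$, $y\in Z$, span a hyperplane of $R^{m+1}$. Its image under $C(\tau)$ has dimension at least two. This image is orthogonal to $(x^*,1)$, so deletion of the last coordinate is injective on it. Hence the vectors $G(y)=\nabla_xq(\tau,\cdot,y)$, $y\in Z$, span a space of dimension at least two.

Consequently there are $y_1,y_2\in Z$, arbitrarily near $y_0$, such that $G(y_1),G(y_2)$ are independent and the numbers $c_i=g(x^*,y_i)$ satisfy $0<c_1<c_2$. Choose $d$ with $G(y_1)d=1$ and $G(y_2)d=-1$, and take
$$Y=[y_1,y_2],\qquad X=\{x^*+\lambda d:0\le\lambda\le\lambda_0\}.$$
With $c_i'=\partial_dg(\cdot,y_i)$, the values of $q(\tau-e,x^*+\lambda d,\cdot)$ at $y_1$ and $y_2$ are
$$\lambda+e(c_1+\lambda c_1')\qquad\text{and}\qquad-\lambda+e(c_2+\lambda c_2').\tag{3.1}$$
Thus $V=\tau$, $X^*=\{x^*\}$ and $V-H(x^*+\lambda d)=\lambda/(c_2+\lambda c_2')$.

For small $\lambda_0$, all errors $e=V-t_k$ satisfy $e|c_i'|<1$. The first function in (3.1) then increases with $\lambda$ and the second decreases. If $e>0$, the next iterate is given by
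$$\lambda=\min\Big\{\lambda_0,\ \frac{e(c_2-c_1)}{2+e(c_1'-c_2')}\Big\}>0.$$
So the run is infinite, and the quotient of successive errors tends to $(c_2-c_1)/(2c_2)$.

*Remark 3.1.* The exceptional set in (ii) cannot be omitted. For $n=m=1$, $f=x(1-2y)$ and $g=1+y$, condition *A*2) holds, but the last computation gives infinite runs arbitrarily near $(0,1/2)$.

**4. Deciding Whether a Run Stops.** From now on the data are rational and written in binary, and polytopes are given by inequalities. We consider the problem:

*STOP.* Given a problem *BFM* and a rational $x_0\in X$, decide whether Algorithm 1 stops when Step 3 always selects the lexicographically smallest solution.

The proof below combines (2.1) with an analysis near the limit, as is done for value iteration in [16].

THEOREM 4.1. *(i) STOP is decidable.*

*(ii) If $g$ does not depend on $x$, it is decidable in exponential time.*

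*(iii) If, in addition, $Y$ is a segment, it is decidable in polynomial time.*

*Proof.* (i) Let $\psi(t)$ be the value of $H$ at the selected solution of $PA(t)$, so that $t_{k+1}=\psi(t_k)$ and $\psi(V)=V$. The set $\{t<V:\psi(t)=V\}$ is semialgebraic. By quantifier elimination we can compute a rational $\delta>0$ such that $(V-\delta,V)$ is contained in this set or disjoint from it. By (2.1) we can compute $k_0$ with $V-t_{k_0}<\delta$. The run stops if and only if $t_{k_0+1}=V$, which is tested by performing the iterations.

(ii) Let $L$ be the input length, and call a rational number *short* if its length is bounded by a suitable polynomial in $L$. The vertices $y^j$ of $Y$ have short coordinates, and $PA(t)$ is the linear program
$$\max\{z:\ x\in X,\ z\le f(x,y^j)-tg(y^j)\text{ for all }j\}.$$
Since $t$ occurs only in the constant terms, every basic solution is an affine function of $t$ with short coefficients. Feasibility of a basis, lexicographic comparison of two basic solutions, and comparison of two ratios at a basic solution all depend on the signs of such functions. Hence $\psi$ is piecewise affine, with short coefficients and short breakpoints.

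The number $V$ is also short, being the maximum of $z$ subject to $x\in X$ and $zg(y^j)\le f(x,y^j)$ for all $j$. Therefore $\psi$ is affine on $(V-\delta,V)$ for $\delta=2^{-\mathrm{poly}(L)}$. By (2.1) it has there the form $V-c(V-t)$, so this $\delta$ can be used in (i). As $\beta$ and $\omega$ can be taken short, $k_0\le2^{\mathrm{poly}(L)}$. The length of $t_k$ is at most $(k+1)\,\mathrm{poly}(L)$, so the test takes exponential time.

(iii) There are two affine ratios, and $q_j=g_j(h_j-t)$ with constants $0<g_1\le g_2$. The run stops if $g_1=g_2$ or $x_0\in X^*$. Otherwise we distinguish three cases, all recognized by linear programming.

*Case 1: $h_1>V$ at some point of $X^*$.* Then $h_2\le V$ on $X$, since otherwise a small displacement of that point would give $H>V$. Hence $F(t)=g_2(V-t)$ for $t<V$ near $V$. All solutions of $PA(t)$ then lie in $X^*$, and the run stops.

*Case 2: $h_1=V$ on $X^*$, but $\max_Xh_1>V$.* For $t<V$ we have $q_1<q_2$ on $X^*$. A small displacement towards a maximizer of $h_1$ increases $E(t,\cdot)$. So no point of $X^*$ solves $PA(t)$, and the run is infinite.

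*Case 3: $\max_Xh_1=V$.* For $t<V$ the solutions of $PA(t)$ are the points of the face $\{h_1=V\}$ satisfying $q_2\ge g_1(V-t)$. This inequality is strict on $X^*$. Let $\bar x$ be the lexicographic minimum of the face. If $\bar x\in X^*$, it is selected and the run stops. If not, every point of $X^*$ can be moved towards $\bar x$ while remaining a solution, so none is ever selected.

**5. Circuits and an Exact Penalty.** We now adapt the familiar evaluation of circuits by linear programming [7]. A *circuit* has an input $s\in R^d$ and gates
$$u_i=\gamma_i(s,u_1,\dots,u_{i-1}),\qquad i=1,\dots,\nu.$$
The arguments of a gate are rational affine functions of the preceding variables. A *maximum gate* returns the largest of its arguments. Using changes of sign, these gates also give minima and Boolean operations.

A *division gate* returns the unique root $u=D(a;b_0,\dots,b_{\ell-1})$ of
$$u+\sum_{j}2^j\min(u,b_j)=a.\tag{5.1}$$
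If the $b_j$ are the binary digits of $p-1$ and $0\le a<p$, then $D=a/p$. In general,
$$D=\max_{J\subset\{0,\dots,\ell-1\}}\frac{a-\sum_{j\in J}2^jb_j}{1+\sum_{j\notin J}2^j}.$$
Hence we can compute an integer $K\ge1$, of length polynomial in the size of the circuit, such that every $\gamma_i$ is $K$-Lipschitz for the norm $\|s\|+\sum_{j<i}|u_j|$.

Let $x(s)=(s,u(s))$ be the correct evaluation of the circuit, and put
$$\Gamma=\{x=(s,u):u_i\ge\gamma_i(s,u_1,\dots,u_{i-1})\text{ for all }i\}.$$
This polyhedron has a description of polynomial size. Indeed, $u\ge D$ means that there are numbers $z_j$ with
$$z_j\le u,\qquad z_j\le b_j,\qquad u+\sum_j2^jz_j\ge a.$$
The additional coordinates $z_j$ are uniquely determined when $u=D$. They will not occur in any objective, and we omit them from the notation.

LEMMA 5.1. *Let $0<\varepsilon\le1/(5K)$, $\pi(x)=\sum_{i=1}^{\nu}\varepsilon^iu_i$ and $\mu=\varepsilon^\nu/2$. Then $|\pi(x)|\le\frac54\varepsilon\|x\|$, and for all $x=(s,u)\in\Gamma$ and $s'\in R^d$,*
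$$\|s-s'\|+\pi(x)\ge\pi(x(s'))+\mu\|x-x(s')\|.\tag{5.2}$$

*Proof.* The first bound follows by summing a geometric series. Put $\delta_0=\|s-s'\|$ and $\delta_i=u_i-u_i(s')$. For $i\ge1$ we have $\delta_i\ge-K\sum_{j<i}|\delta_j|$, whence $\delta_i\ge|\delta_i|-2K\sum_{j<i}|\delta_j|$. Therefore
$$\sum_{i=0}^{\nu}\varepsilon^i\delta_i\ge\Big(1-\frac{2K\varepsilon}{1-\varepsilon}\Big)\sum_{j=0}^{\nu}\varepsilon^j|\delta_j|\ge\frac12\sum_{j=0}^{\nu}\varepsilon^j|\delta_j|,$$
which gives (5.2).

**6. Three Ratios with Constant Denominators.** We first place a computation of exponential time and space in one increasing scalar sequence.

LEMMA 6.1. *Fix a language in EXPTIME. From a word $w$ one can construct in polynomial time a rational $\eta\in(0,1/6)$ and a circuit with one input, computing a function $\varphi$ with the following properties:*

*(a) $\varphi(1/2)=1$;*

*(b) the sequence $\tau_0=0$, $\tau_{k+1}=\varphi(\tau_k)$ satisfies $\tau_{k+1}\ge\tau_k+3\eta$ until it first reaches $[1/2,\infty)$;*

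*(c) its first term in that interval is $1/2$ if $w$ is in the language, and $3/4$ otherwise.*

*Proof. A queue.* Take a deterministic one-tape machine deciding the language. Write its successive configurations as rows of length $W=2^{\mathrm{poly}(|w|)}$, with end markers and with the state recorded in the scanned cell. Halting configurations are repeated. Concatenation gives a sequence $\sigma_1,\sigma_2,\dots$ over a fixed alphabet $\{0,\dots,S-1\}$, obeying a fixed local rule
$$\sigma_{j+W}=G(\sigma_{j-1},\sigma_j,\sigma_{j+1}),\qquad j\ge2.$$
For $W$ large enough, $w$ is accepted if and only if an accepting symbol occurs among the first $W^2$ terms.

This can be tested with a queue. Append $\sigma_1,\dots,\sigma_{W+1}$. Then, for $j=1,\dots,W^2$, remove $\sigma_j$ and, if $j\ge3$, append $G(\sigma_{j-2},\sigma_{j-1},\sigma_j)$. The queue holds at most $W+1$ symbols, and the remaining memory is polynomial.

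*One register.* Let $p_1<p_2<\cdots$ be the primes greater than $2S$. By Chebyshev's estimate, those of index at most $W^2+W$ have polynomial length. Each can be found in polynomial space by trial division. Represent the queue $\sigma_j,\dots,\sigma_i$ by
$$r=\sum_{l=j}^{i}\frac{\sigma_l}{p_jp_{j+1}\cdots p_l}.\tag{6.1}$$
Induction on the length of the queue gives $0\le r\le1/2$.

A *test* subtracts $1$ from the register and reports $b=1$ if $r\ge1$. It leaves the register unchanged and reports $b=0$ if $r\le1/2$. If the register is nonnegative and has fractional part at most $1/2$, repeated tests count and remove its integer part. Tests will be used only in this situation.

To remove $\sigma_j$, multiply $r$ by $p_j$ and remove the integer part, which is $\sigma_j$.

To append $\sigma_i$, we must add $\sigma_i/\Pi$, where $\Pi=p_j\cdots p_i$ may have exponential length. Define $a_l\in\{0,\dots,p_l-1\}$ by
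$$a_l\,(\Pi/p_l)\equiv\sigma_i\pmod{p_l},\qquad j\le l\le i.$$
Each $a_l$ can be computed in polynomial space, by multiplying the other primes modulo $p_l$ and inverting. By the Chinese remainder theorem,
$$\sum_{l=j}^{i}\frac{a_l}{p_l}=\frac{\sigma_i}{\Pi}+z\tag{6.2}$$
with an integer $z$. We have $z\ge0$, because $\sigma_i/\Pi<1$. So we add the fractions $a_l/p_l$ one at a time and then remove the integer part. What remains is exactly (6.1) for the longer queue.

We have obtained a program with polynomial memory and at most exponentially many steps. Its register stays in $[0,B/2]$, where $B=2(S+W+2)$. Each step acts on the register by
$$r:=\lambda r+a/p-b.\tag{6.3}$$
Here the integers $\lambda\ge0$ and $0\le a<p$ are read from the memory, and $b=0$ outside tests.

*One increasing number.* Encode the memory by an integer $c\in[0,2^\ell)$, where $\ell$ is polynomial and $\lambda,p<2^\ell$. Let the leading digits of $c$ count the steps, so that $c$ increases at each step. We build $w$ into the transition rule and start from $c=r=0$.

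The last step clears the register and sets $c=2^\ell$ in case of acceptance, and $c=3\cdot2^{\ell-1}$ otherwise. We add a transition from $(c,r)=(2^\ell,0)$ to $(2^{\ell+1},0)$. Put
$$t=2^{-\ell-1}(c+r/B).$$
Each step increases $t$ by at least $2^{-\ell-2}$, so we take $\eta=2^{-\ell-4}$.

It remains to compute the next value of $t$ by a circuit. The function $\chi(z)=\min(1,\max(0,2z+1))$ equals $1$ for $z\ge0$ and $0$ for $z\le-1/2$. Starting with $v=2^{\ell+1}t$, perform
$$c_j:=\chi(v-2^j),\qquad v:=v-2^jc_j\qquad(j=\ell,\dots,0).$$
This recovers the digits of $c$, and then $r=Bv$.

A Boolean circuit of polynomial size gives the digits of $\lambda$, $a$ and $p-1$, and a bit $\theta$ indicating a test. Then $b=\min(\theta,\chi(r-1))$, and another Boolean circuit gives the next $c$. If $\lambda_j$ are the digits of $\lambda$, we have $\lambda r=\sum2^j\min(r,B\lambda_j)$. Finally, a division gate gives $a/p$. Thus (6.3) and the next $t$ are computed exactly.

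THEOREM 6.1. *STOP is EXPTIME-complete for three ratios with constant positive denominators. Hardness holds for instances in which $V=1$, $X^*$ is a single point, and either all runs from $x_0$ stop or none does.*

*Proof.* Membership follows from Theorem 4.1. For hardness, take the circuit of Lemma 6.1 and append the last gate
$$u_\nu=\max\{0,\ s-\tfrac12,\ 1-\varphi\},$$
where $\varphi$ stands for the previous output. Estimating gate by gate, compute an integer $U\ge1$ of polynomial length which bounds all coordinates of $x(s)$, including the additional ones, for $0\le s\le1$. Put
$$X=\{x\in\Gamma:0\le s\le1,\ \|x\|\le U\},\qquad x^*=x(\tfrac12),\qquad x_0=x(0).$$
Apply Lemma 5.1 with $\varepsilon=1/(10KU)$. The function $\bar\pi=\pi-\pi(x^*)$ satisfies $|\bar\pi|\le1/4$ on $X$. Define
$$h_1=\tfrac52-s-\bar\pi,\qquad h_2=\tfrac13\big(\tfrac52+s-\bar\pi\big),\qquad h_3=1-u_\nu,$$
with denominators $(g_1,g_2,g_3)=(\eta,3\eta,1)$ and numerators $f_j=g_jh_j$. The construction takes polynomial time. On $X$ we have $h_1,h_2\ge3/4$ and
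$$\min(q_1,q_2)=\eta\big(\tfrac52-2t-|s-t|-\bar\pi(x)\big).\tag{6.4}$$

At $x^*$ the ratios are $2,1,1$. Since $h_3\le1$ on $X$, we get $V=1$. If $H(x)=1$, then $u_\nu=0$, so $s\le1/2$. The inequality $h_2\ge1$ then reads $|s-1/2|+\bar\pi(x)\le0$, and (5.2) gives $x=x^*$. Thus $X^*=\{x^*\}$.

Let $t\le1/2$ be a term of the part of the sequence $(\tau_k)$ described in Lemma 6.1. By (5.2), $x(t)$ is the unique maximizer of (6.4), and the maximum is less than $3\eta$. At this point $q_3=\varphi(t)-t\ge3\eta$. Hence $x(t)$ is the unique solution of $PA(t)$. If $t<1/2$, then $h_3(x(t))=\varphi(t)\le3/4$, so $H(x(t))=\varphi(t)$.

Consequently every run from $x_0$ satisfies $t_k=\tau_{k+1}$ until it reaches $1/2$ or $3/4$. If it reaches $1/2$, the next iterate is $x^*$ and the run stops.

Suppose that it reaches $3/4$. For every $t\in(1/2,1)$ we have at $x^*$
$$q_2=3\eta(1-t)<\min\{\eta(2-t),\ 1-t\}=\min(q_1,q_3).$$
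Since $h_2(x(1))\ge13/12>h_2(x^*)$, a small displacement from $x^*$ towards $x(1)$ increases $E(t,\cdot)$. So $x^*$ does not solve $PA(t)$. By (2.1) all further values $t_k$ remain in $(1/2,1)$, and the run is infinite.

The time hierarchy theorem now gives the following consequence.

*Consequence 6.1. No polynomial algorithm decides STOP, even for three ratios with constant denominators.*

*Remark 6.1.* The approximate variant in [15, Section 5] stops when $F(t_k)\le\alpha$. Take $\alpha=\eta/4$ in the instances above. By Lemma 2.1 this variant cannot stop while $t_k\le1/2$. It is therefore EXPTIME-hard to decide whether its output is exactly optimal.

*Remark 6.2.* When $g$ may depend on both variables, we have shown that *STOP* is decidable and EXPTIME-hard. We have not determined its exact complexity.

**7. The Normalized Procedure.** The parametrical method and the substitution method of [15, Section 7] can be combined. At iteration $k$, make the Charnes–Cooper change $(y,1)\mapsto(y,1)/g(x_k,y)$ in the minimizing variable. Step 3 becomes:

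*Step 3′.* Find $x_{k+1}\in X$ which maximizes
$$\min_{y\in Y}\frac{f(x,y)-t_kg(x,y)}{g(x_k,y)}.\tag{7.1}$$

For a simplex $Y$ this is the normalized algorithm of [5] (see also [9]). The optimal value has the sign of $F(t_k)$, so again a run stops exactly when it meets $X^*$. However, the next iterate now depends on $x_k$ as well as on $t_k$.

THEOREM 7.1. *There is a fixed problem BFM with rational data, with $Y$ a simplex and $X^*$ a single point, for which it is undecidable whether the normalized procedure stops from a given rational $x_0\in X$. This remains true for starting points from which every auxiliary problem has a unique solution.*

*Proof.* There is a fixed two-counter machine for which halting from given initial counter values is undecidable [14]. Its instructions increment a counter, or test a counter and decrement it if it is positive, or halt. By alternating between two copies of the program, we may assume that no instruction is its own successor.

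We encode counters by powers of $1/2$, in the manner usual for piecewise affine systems (cf. [13]). Let $R^d$ have a block of three coordinates for each instruction. The *code* of a configuration with counters $n_1,n_2$ has $(1,2^{-n_1},2^{-n_2})$ in the block of the current instruction and zeros elsewhere.

Define $\Psi_0(s)$ by first replacing $s$ by its positive part $s^+$ and then adding the following contributions of the blocks $(\rho,v,v')$. We describe the instructions on the first counter, the others being symmetric.

- An increment contributes $(\rho,v/2,v')$ to the block of its successor.
- A test, with $\zeta=\max(0,2v-\rho)$, contributes $(\zeta,\zeta,\min(v',\zeta))$ to the successor for a zero counter. It contributes $(\rho-\zeta,\min(2v,\rho-\zeta),\min(v',\rho-\zeta))$ to the other successor.
- A halting instruction contributes nothing.

On a code, $\zeta=1$ in the current block if the tested counter is zero, and $\zeta=0$ otherwise. So $\Psi_0$ maps the code of a halting configuration to zero, and every other code to the next code.

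The map $\Psi_0$ is computed by a circuit of maximum gates without constant terms. Thus $x(s)$ is positively homogeneous, and $\Psi_0(s)=O_0x(s)$ for a rational matrix $O_0$. Choose an integer $\Lambda\ge1$ with $\|x(s)\|\le\Lambda\|s\|$, and apply Lemma 5.1 with $\varepsilon=1/(5K)$. Let $O$ be a positive rational multiple of $O_0$ whose operator norm $\kappa$ satisfies
$$\kappa\le\min\{\mu/4,\ 1/(8\Lambda)\},$$
and put $\Psi(s)=Ox(s)$. Our problem has $X=\{x\in\Gamma:\|x\|\le1\}$ and the $2d$ ratios
$$h_i^\pm(x)=\frac{\pm s_i-\pi(x)}{1\pm(Ox)_i},\qquad i=1,\dots,d.$$

The denominators are at least $7/8$, and the numerators have modulus at most $5/4$. By (5.2) with $s'=0$, the smallest numerator is $-\|s\|-\pi(x)\le-\mu\|x\|$. Hence $V=0$, $X^*=\{0\}$ and $H>-2$.

Suppose that $x_k\ne0$ and that $a=Ox_k$ is a nonnegative multiple of a code. Put
$$e=-t_k\in(0,2),\qquad \hat s=a-e\Psi(a),\qquad \hat x=x(\hat s),\qquad z=\frac{e}{1+\pi(\hat x)}.$$
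We claim that $z\hat x$ is the unique solution in Step 3′.

The vectors $a$ and $\Psi(a)$ are nonnegative and have disjoint supports. So $\hat s^+=a$, and therefore
$$O\hat x=\Psi(a),\qquad a=\hat s+eO\hat x.\tag{7.2}$$
Moreover $\|a\|\le\kappa$ and $\|\Psi(a)\|\le\kappa/8$, whence $\|\hat s\|\le\kappa$ and $\|\hat x\|\le1/8$. It follows that $0<z<3$ and $z\hat x\in X$.

The objective (7.1) is at least $z$ at $x$ if and only if
$$\pm s_i-\pi(x)+e\big(1\pm(Ox)_i\big)\ge z(1\pm a_i)$$
for all $i$ and both signs. Equivalently,
$$z+\pi(x)+\|s+eOx-za\|\le e.\tag{7.3}$$
By (7.2), the vector under the norm is $(s-z\hat s)+eO(x-z\hat x)$. So (7.3) holds with equality at $x=z\hat x$. For any $x\in X$, inequality (5.2) with $s'=z\hat s$ shows that the left side of (7.3) is at least
$$z+z\pi(\hat x)+(\mu-e\kappa)\|x-z\hat x\|=e+(\mu-e\kappa)\|x-z\hat x\|.$$
Since $e\kappa<\mu$, no other point satisfies (7.3). This proves the claim.

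Thus $Ox_{k+1}$ is a positive multiple of $\Psi_0(Ox_k)$, and $x_{k+1}=0$ if and only if $Ox_k=0$. Given an initial configuration with code $s_0$, start from $x_0=x(s_0)/\Lambda$. By induction, the vectors $Ox_k$ follow the computation of the machine up to positive factors. If the machine never halts, they are all nonzero and the run is infinite. If it halts, one of them is zero, the next iterate lies in $X^*$, and the run stops. This completes the proof.

## REFERENCES

[1]. Balaji N., Kiefer S., Novotný P., Pérez G. A., Shirmohammadi M., *On the complexity of value iteration*, Proc. ICALP (2019); arXiv:1807.04920.

[2]. Belenkii A. S., *Minimax scheduling problems with linear constraints and methods of their solution*, Avtom. i Telemeh., **10**(1981), 157–170.

[3]. Borde J., Crouzeix J.-P., *Convergence of a Dinkelbach-type algorithm in generalized fractional programming*, Z. Oper. Res., **31**(1987), A31–A54.

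[4]. Crouzeix J.-P., Ferland J. A., Schaible S., *An algorithm for generalized fractional programs*, J. Optim. Theory Appl., **47**(1985), 35–49.

[5]. Crouzeix J.-P., Ferland J. A., Schaible S., *A note on an algorithm for generalized fractional programs*, J. Optim. Theory Appl., **50**(1986), 183–187.

[6]. Dinkelbach W., *On nonlinear fractional programming*, Manag. Sci., **13**(1967), 492–498.

[7]. Dobkin D., Lipton R. J., Reiss S., *Linear programming is log-space hard for P*, Inform. Process. Lett., **8**(1979), 96–97.

[8]. Fearnley J., Savani R., *The complexity of the simplex method*, Proc. STOC (2015), 201–208.

[9]. Flachs J., *Generalized Cheney–Loeb–Dinkelbach-type algorithms*, Math. Oper. Res., **10**(1985), 674–687.

[10]. Hoffman A. J., *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, **49**(1952), 263–265.

[11]. Isbell J. R., Marlow W. H., *Attrition games*, Nav. Res. Log. Quart., **3**(1956), 71–94.

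[12]. Jaax S., Kiefer S., *On affine reachability problems*, Proc. MFCS (2020); arXiv:1905.05114.

[13]. Koiran P., Cosnard M., Garzon M., *Computability with low-dimensional dynamical systems*, Theoret. Comput. Sci., **132**(1994), 113–128.

[14]. Minsky M. L., *Computation: Finite and Infinite Machines*, Prentice-Hall, Englewood Cliffs, 1967.

[15]. Ţigan Ş., *On some procedures for solving fractional max-min problems*, Anal. Numér. Théor. Approx., **17**(1988), 1, 73–91.

[16]. Varonka A., Watanabe K., *On piecewise affine reachability with Bellman operators*, arXiv:2502.19923 (2025).
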